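\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{An elementary proof of the stability of complex Ginibre outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dubach, Fares and Thomas showed that the diagonal overlap of an outlier converges almost surely in two models:
\begin{enumerate}
\item to $|z|^2/(|z|^2-1)$, for a complex Ginibre matrix conditioned to have an eigenvalue at a fixed point $z$ with $|z|>1$;
\item to $t^4/(t^2-1)^2$, for a complex Ginibre matrix perturbed by $tvv^*$, with $t>1$ fixed and $v$ an independent unit vector.
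\end{enumerate}
We derive both theorems from one lemma, which is proved by completing a square in a Gaussian integral. The only result quoted from random matrix theory is the partial Schur decomposition, which describes the conditioning in the first model. We need neither the circular law nor any prior bound on extreme eigenvalues or singular values.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The sensitivity of a simple eigenvalue $\la_1$ to a perturbation of the matrix is governed by its \emph{diagonal overlap}, or squared condition number,
\[
\Ov_{11}=\frac{\|\ell\|^2\,\|r\|^2}{|\ell r|^2},
\]
where the row $\ell$ and the column $r$ are left and right eigenvectors for $\la_1$. The study of overlaps in the complex Ginibre ensemble goes back to Chalker and Mehlig \cite{CM}. Inside the unit disk, $\Ov_{11}$ is of the order of the dimension $N$, and $\Ov_{11}/N$ has a heavy-tailed limit law \cite{BD,F18}. Dubach, Fares and Thomas \cite{DFT} found that outside the disk it tends to a constant, whose value depends on whether the outlier is produced by conditioning or by a rank-one perturbation. The purpose of this note is to give a short common proof of their two theorems.

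\subsection{Organization}
Section \ref{sec_cond} contains the main lemma and the proof of the following statement, whose almost sure part is \cite[Theorem 2]{DFT}.

\begin{theorem}[Conditioned case]\label{thm_cond}
Fix $z\in\CC$ with $|z|>1$, and let $G$ be an $N\times N$ complex Ginibre matrix conditioned on $\{\la_1=z\}$. Then
\[
\Ov_{11}\xrightarrow[N\to\infty]{a.s.}\frac{|z|^2}{|z|^2-1}.
\]
Moreover, for each fixed $\eps>0$, the probability that $\Ov_{11}$ differs from this limit by more than $\eps$ is exponentially small in $N$.
\end{theorem}

In Section \ref{sec_pert}, the same lemma is used to prove \cite[Theorem 3]{DFT}.

\begin{theorem}[Perturbed case]\label{thm_pert}
Fix $t>1$. Let $G$ be an $N\times N$ complex Ginibre matrix, $v$ a unit vector independent of $G$, and $\la_1$ the outlier of $G(t)=G+tvv^*$, that is, its eigenvalue closest to $t$. Then
\[
\Ov_{11}\xrightarrow[N\to\infty]{a.s.}\left(\frac{t^2}{t^2-1}\right)^2.
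\]
\end{theorem}

That $G(t)$ has a single outlier, which tends to $t$, is a theorem of Tao \cite[Theorem 1.7]{Tao} and is taken as known in \cite{DFT}. We need only the convergence $\la_1\to t$, and we reprove it in the appendix.

In \cite{DFT}, Theorem \ref{thm_cond} is obtained by writing $\Ov_{11}$, in law, as a product over the other eigenvalues \cite{BD}, and then applying a circular law and a bound on the second largest eigenvalue for the conditioned process. Ma and Meng \cite{MM} also use this product, for eigenvalues just outside the edge. The proof of Theorem \ref{thm_pert} in \cite{DFT} requires a second product formula, the circular law, the absence of singular values outside the limiting support for shifted Ginibre matrices, and three net arguments.

Here the other eigenvalues play no role. As in \cite{F18,DFT}, the eigenvectors are expressed through the solution $y$ of a Gaussian linear system $(z-D)y=c$. We show that the law of $\|y\|^2/(1+\|y\|^2)$ is at most a constant times a Gamma law, with or without the conditioning (Lemma \ref{lem_main}). So $\|y\|$ is exponentially concentrated, which is Theorem \ref{thm_cond}. This concentration also forces $\|(z-D)^{-1}\|$ to be bounded (Lemma \ref{lem_res}), and Theorem \ref{thm_pert} then follows by working at the single point $z=t$.

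The exact law of $\|y\|^2$ is known, in terms of incomplete Gamma functions. In the conditioned case it was computed by Fyodorov \cite[Theorem 2.3]{F18}, using supersymmetry and computer algebra, and it is remarked in \cite{DFT} that the asymptotics of his formula give another route to Theorem \ref{thm_cond}. For the unconditioned case, see \cite[(2.29)]{F18} and Bousseyroux, Bouchaud and Potters \cite[Theorem 2.1]{BBP}. We do not use these formulas. Our observation is that their complicated coefficients matter only through their signs, and that the rest can be derived in a few lines. Section \ref{sec_concl} comments further on the method and its origins.

\subsection{Notations and assumptions}
Let $N\ge2$ and $n=N-1$. We write $\|\cdot\|$ for the Euclidean and operator norms. A scalar, vector or matrix is called \emph{Gaussian} if its entries are independent with density $\frac N\pi e^{-N|w|^2}$ on $\CC$. A complex Ginibre matrix is a Gaussian $N\times N$ matrix, and we set
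\[
G=\begin{pmatrix}a&b^*\\ c&D\end{pmatrix},\qquad R(w)=(w-D)^{-1},
\]
where $a\in\CC$, $b,c\in\CC^n$ and $D\in\CC^{n\times n}$ are independent and Gaussian.

A probability is \emph{exponentially small} if it is at most $Ce^{-\gamma N}$ with $C,\gamma>0$ independent of $N$. All our almost sure statements come from such bounds and the Borel--Cantelli lemma, so they hold however the matrices of different sizes are coupled.

We use two elementary facts. For a fixed nonzero $\xi\in\CC^n$ and $s\ge0$,
\begin{equation}\label{eq_exp}
\PP\big(|\xi^*c|^2>s\big)=e^{-Ns/\|\xi\|^2}.
\end{equation}
Also, $N\|c\|^2$ is a sum of $n$ independent standard exponential variables. So $\|c\|^2$ has density proportional to $x^{n-1}e^{-Nx}$, and by Chernoff's bound
\begin{equation}\label{eq_chernoff}
\PP\big(\,\big|\|c\|^2-1\big|>\eps\big)\ \text{ is exponentially small for each }\eps>0.
\end{equation}

Finally, we recall the partial Schur decomposition (see \cite[Section 4]{F18}; the real version is from \cite{EKS}). If $\la_1$ is a uniformly chosen eigenvalue of $G$, then $G$ is unitarily conjugate to
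\begin{equation}\label{eq_schur}
\begin{pmatrix}\la_1&\tilde b^*\\0&\tilde D\end{pmatrix},
\quad\text{with density proportional to}\quad
|\det(\la_1-\tilde D)|^2\,e^{-N(|\la_1|^2+\|\tilde b\|^2+\operatorname{Tr}\tilde D\tilde D^*)}.
\end{equation}
As usual, conditioning on $\{\la_1=z\}$ means setting $\la_1=z$ in this density and normalizing.

\section{Overlap of a conditioned outlier}\label{sec_cond}

Fix $z$ with $|z|>1$. For $m\in\{0,1\}$, let $\PP_m$ be the law of $(b,c,D)$ weighted by $|\det(z-D)|^{2m}$ and normalized. Thus $\PP_0=\PP$, while $(b,D)$ has under $\PP_1$ the law of $(\tilde b,\tilde D)$ given $\{\la_1=z\}$. We compare the two variables
\[
X=\frac{\|R(z)c\|^2}{1+\|R(z)c\|^2}
\qquad\text{and}\qquad
\Gamma=\frac{\|c\|^2}{|z|^2}.
\]

\begin{lemma}[Domination by a Gamma law]\label{lem_main}
For $|z|>1$, $m\in\{0,1\}$ and every Borel set $S$,
\[
\PP_m(X\in S)\le\big(1-|z|^{-2}\big)^{-3}\,\PP(\Gamma\in S).
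\]
\end{lemma}

\begin{proof}
Put $A=z-D$ and $k=m+1$. Given $D$, the vector $y=A^{-1}c$ has density $(N/\pi)^n|\det A|^2e^{-N\|Ay\|^2}$. Its density under $\PP_m$ is therefore proportional to
\[
f(y)=\E\Big[|\det A|^{2k}e^{-N\|Ay\|^2}\Big],
\]
the expectation being over Gaussian $D$. The law of $A$ is invariant under unitary conjugation, so $f$ depends only on $s=\|y\|^2$, and we may take $y=\sqrt s\,e_1$. Then $\|Ay\|^2=s\|u\|^2$, where the first column $u$ of $A$ has density $(N/\pi)^ne^{-N\|u-ze_1\|^2}$ and is independent of the other columns. With $q=1/(1+s)$, we complete the square:
\[
\|u-ze_1\|^2+s\|u\|^2=q^{-1}\|u-qze_1\|^2+(1-q)|z|^2.
\]
Substitute $u=qze_1+\sqrt q\,g$ in the integral over $u$. The Jacobian is $q^n$, and $g$ is now integrated against the Gaussian law. Since the determinant is linear in the first column,
\[
f(y)=q^{n+k}e^{-N|z|^2(1-q)}\,p(q),\qquad p(q)=\E\,\big|\sqrt q\,\alpha+\beta\big|^{2k},
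\]
where $\alpha$ and $\beta$ are the determinants of $A$ with its first column replaced by $ze_1$ and by $g$, respectively. The law of $(\alpha,\beta)$ does not depend on $q$, and it is invariant under $\beta\mapsto e^{i\theta}\beta$ because $e^{i\theta}g$ is Gaussian. Cross terms therefore vanish, and
\[
p(q)=\sum_{j=0}^k\binom kj^2\,\E\Big[|\alpha|^{2j}|\beta|^{2(k-j)}\Big]\,q^j
\]
is a polynomial with nonnegative coefficients. In the variable $x=s/(1+s)=1-q$, the radial volume element of $\CC^n$ is proportional to $s^{n-1}\dd s=x^{n-1}q^{-n-1}\dd x$. Hence the density of $X$ on $(0,1)$ is proportional to
\begin{equation}\label{eq_density}
W(1-x)\cdot x^{n-1}e^{-N|z|^2x},\qquad W(q)=q^m\,\frac{p(q)}{p(1)}.
\end{equation}
The second factor is, up to a constant, the density of $\Gamma$. The polynomial $W$ is a convex combination of $1,q,q^2,q^3$, so $q^3\le W(q)\le1$ on $[0,1]$. Thus
\[
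\PP_m(X\in S)=\frac{\E\big[W(1-\Gamma);\ \Gamma\in S,\ \Gamma<1\big]}{\E\big[W(1-\Gamma);\ \Gamma<1\big]}
\le\frac{\PP(\Gamma\in S)}{\E\big[(1-\Gamma)_+^3\big]}.
\]
Since $\E\,\Gamma\le|z|^{-2}$, Jensen's inequality shows that the last denominator is at least $(1-|z|^{-2})^3$.
\end{proof}

By Lemma \ref{lem_main} and \eqref{eq_chernoff}, $X$ concentrates exponentially at $|z|^{-2}$. As $1+\|R(z)c\|^2=1/(1-X)$, it follows that for $m\in\{0,1\}$ and each $\eps>0$,
\begin{equation}\label{eq_conc}
\PP_m\left(\,\left|1+\|R(z)c\|^2-\frac{|z|^2}{|z|^2-1}\right|>\eps\right)\ \text{ is exponentially small.}
\end{equation}
The same holds with $b^*R(z)$ in place of $R(z)c$, because $(\bar b,D^{\mathsf T})$ and $(c,D)$ have the same law under $\PP_m$.

\begin{proof}[Proof of Theorem \ref{thm_cond}]
Overlaps are invariant under unitary conjugation. By \eqref{eq_schur}, $\Ov_{11}$ is therefore distributed as the overlap of the eigenvalue $z$ of $\left(\begin{smallmatrix}z&b^*\\0&D\end{smallmatrix}\right)$ under $\PP_1$. The eigenvectors are $r=e_1$ and $\ell=(1,\,b^*R(z))$, so this overlap equals $1+\|b^*R(z)\|^2$. Now apply \eqref{eq_conc} and the Borel--Cantelli lemma.
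\end{proof}

Although this is not needed for the theorems, the density \eqref{eq_density} also gives the statements of \cite[Section 2]{DFT} on moments, with no expansion of special functions.

\begin{proposition}[Conditional moments]
For fixed $|z|>1$,
\[
\E(\Ov_{11}\mid\la_1=z)=\frac{|z|^2}{|z|^2-1}+O(N^{-1}),\qquad \E(\Ov_{11}^2\mid\la_1=z)=\infty.
\]
\end{proposition}

\begin{proof}
The overlap has the law of $1/(1-X)$ under $\PP_1$. Let $p_j\ge0$ be the coefficients of $p$, and let $\phi_j(x)=(1-x)^j\mathbf 1_{x<1}$. By \eqref{eq_density},
\[
\E(\Ov_{11}\mid\la_1=z)=\frac{\sum_{j=0}^2p_j\,\E\,\phi_j(\Gamma)}{\sum_{j=0}^2p_j\,\E\,\phi_{j+1}(\Gamma)}.
\]
Each $\phi_j$ is bounded on $[0,\infty)$ and smooth near $x_0=|z|^{-2}$, so it differs from its tangent at $x_0$ by $O((x-x_0)^2)$ on $[0,\infty)$. Both $\E[\Gamma-x_0]$ and $\E[(\Gamma-x_0)^2]$ are $O(N^{-1})$. Hence $\E\,\phi_j(\Gamma)=(1-x_0)^j(1+O(N^{-1}))$, which gives the first claim. For the second, $p_0=\E|\beta|^4>0$, so the density \eqref{eq_density} vanishes only to first order at $x=1$, and $(1-x)^{-2}$ is not integrable against it.
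\end{proof}

\section{Overlap of the outlier of a rank-one perturbation}\label{sec_pert}

Fix $t>1$ and write $R=R(t)$. Conjugating by a unitary matrix that depends only on $v$ preserves the law of $G$, so we may assume that $v=e_1$ and
\[
G(t)=\begin{pmatrix}t+a&b^*\\ c&D\end{pmatrix}.
\]
We use \eqref{eq_conc} with $m=0$ and $z=t$. To pass from $t$ to the random point $\la_1$ we need a bound on $\|R\|$, and this too follows from \eqref{eq_conc}.

\begin{lemma}[Resolvent bound]\label{lem_res}
For each $t>1$ there is $K\ge1$ such that $\PP(\|R\|>K)$ is exponentially small.
\end{lemma}

\begin{proof}
Let $L=2/(t^2-1)$. By \eqref{eq_conc}, $\PP(\|Rc\|^2>L)\le Ce^{-\gamma N}$ for some $C,\gamma>0$. Given $D$, let $\xi$ be a unit eigenvector for the largest eigenvalue of $R^*R$. Then $\|Rc\|\ge\|R\|\,|\xi^*c|$, so \eqref{eq_exp} gives $\PP(\|Rc\|^2>L\mid D)\ge e^{-NL/\|R\|^2}$. Integrating over the event $\{\|R\|>K\}$, we get
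\[
e^{-NL/K^2}\,\PP(\|R\|>K)\le Ce^{-\gamma N}.
\]
It suffices to take $K^2\ge2L/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pert}]
Let $j\in\{1,2\}$ and $\eps>0$, and condition on $(b,D)$. If $\|b\|\le2$ and $\|R\|\le K$, then by \eqref{eq_exp} the event $\{|b^*R^jc|>\eps\}$ has conditional probability at most $e^{-N\eps^2/(4K^{2j})}$. Together with \eqref{eq_chernoff} and Lemma \ref{lem_res}, this shows that almost surely
\begin{equation}\label{eq_good}
\|R\|\le K\ \text{ for large }N,\qquad \|b\|,\ \|c\|\to1,\qquad a,\ b^*Rc,\ b^*R^2c\to0.
\end{equation}
Since $\la_1\to t$ (by \cite{Tao}, or by Lemma \ref{lem_outlier} below), the matrix $R(\la_1)=R\,(1+(\la_1-t)R)^{-1}$ exists for large $N$, and $\|R(\la_1)-R\|\to0$. The last $n$ coordinates of the eigenvector equations give, up to scalars,
\[
r=\begin{pmatrix}1\\ R(\la_1)c\end{pmatrix},\qquad \ell=\big(1,\ b^*R(\la_1)\big).
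\]
Therefore, by \eqref{eq_good} and \eqref{eq_conc}, almost surely
\[
\Ov_{11}=\frac{\big(1+\|b^*R\|^2+o(1)\big)\big(1+\|Rc\|^2+o(1)\big)}{|1+b^*R^2c+o(1)|^2}
\longrightarrow\left(\frac{t^2}{t^2-1}\right)^2.\qedhere
\]
\end{proof}

\section{Conclusion: comments on the method}\label{sec_concl}

Treating the two models together explains why one limit is the square of the other. In the Schur form of the conditioned matrix the block $c$ vanishes, so only the left eigenvector has a component orthogonal to $e_1$. In the perturbed matrix both eigenvectors have one. Each such component contributes the same factor, because conditioning changes only the polynomial $W$ in \eqref{eq_density}, and a polynomial of bounded degree with nonnegative coefficients cannot move the point where the law concentrates.

Several of the devices used here have precedents. The block formulas for the eigenvectors are those of \cite{F18} and \cite[Proposition 9]{DFT}. Fixing the vector $y$ and averaging over the matrix is in the spirit of the Kac--Rice method, applied to eigenvectors in \cite{F25}. Bounding the norm of an inverse by testing it on an independent random vector is an idea from the smoothed analysis of Sankar, Spielman and Teng \cite{SST}. They use an alignment with the top singular vector that has constant probability. Lemma \ref{lem_res} uses one of exponentially small probability, which is why no factor $\sqrt N$ is lost.

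The proof relies on the independent Gaussian entries. We make no claim about the elliptic, spherical or truncated unitary ensembles, for which \cite{DFT} proposes the product formula.

\section{Appendix: location of the outlier}

The following lemma uses only \eqref{eq_good}, and makes Section \ref{sec_pert} independent of \cite{Tao}.

\begin{lemma}[Existence of the outlier]\label{lem_outlier}
For each $t>1$ there is $\delta>0$ such that almost surely, for large $N$, $G(t)$ has exactly one eigenvalue in the disk $\Delta=\{|w-t|\le\delta\}$. This eigenvalue is simple and tends to $t$.
\end{lemma}

\begin{proof}
Take $\delta=1/(20K^3)$, assume \eqref{eq_good}, and let $N$ be large. For $w,w'\in\Delta$, the Neumann series gives $\|R(w)\|\le2K$ and $\|R(w)-R\|\le2K^2\delta$, whence $\|R(w)R(w')-R^2\|\le6K^3\delta=3/10$. By the Schur complement formula,
\[
\det(w-G(t))=\big(w-h(w)\big)\det(w-D),\qquad h(w)=t+a+b^*R(w)c,
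\]
so the eigenvalues in $\Delta$ are the fixed points of $h$. The resolvent identity and \eqref{eq_good} give
\[
|h(w)-h(w')|=|w-w'|\,|b^*R(w)R(w')c|\le\tfrac12|w-w'|,\qquad h(t)\to t.
\]
Thus $h$ is a contraction of $\Delta$ into itself. Its unique fixed point $\la_1$ satisfies $|\la_1-t|\le2|h(t)-t|\to0$, and is a simple zero of $w-h(w)$ because $|h'|\le\frac12$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} P. Bourgade and G. Dubach, \emph{The distribution of overlaps between eigenvectors of Ginibre matrices}, Probab. Theory Related Fields \textbf{177} (2020), 397--464.

\bibitem{BBP} P. Bousseyroux, J.-P. Bouchaud and M. Potters, \emph{Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix}, arXiv:2411.19266 (2024).

\bibitem{CM} J. T. Chalker and B. Mehlig, \emph{Eigenvector statistics in non-Hermitian random matrix ensembles}, Phys. Rev. Lett. \textbf{81} (1998), 3367--3370.

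\bibitem{DFT} G. Dubach, A. Fares and L. Thomas, \emph{On stability of outliers from the circular law}, arXiv:2606.16609 (2026).

\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, \emph{How many eigenvalues of a random matrix are real?}, J. Amer. Math. Soc. \textbf{7} (1994), 247--267.

\bibitem{F18} Y. V. Fyodorov, \emph{On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry}, Comm. Math. Phys. \textbf{363} (2018), 579--603; arXiv:1710.04699.

\bibitem{F25} Y. V. Fyodorov, \emph{Kac--Rice inspired approach to non-Hermitian random matrices}, arXiv:2506.21058 (2025).

\bibitem{MM} Y. Ma and X. Meng, \emph{Dynamics and noise sensitivity of the spectral radius of the complex Ginibre ensemble}, arXiv:2612.21398 (2026).

\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl. \textbf{28} (2006), 446--476.

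\bibitem{Tao} T. Tao, \emph{Outliers in the spectrum of iid matrices with bounded rank perturbations}, Probab. Theory Related Fields \textbf{155} (2013), 231--263.

\end{thebibliography}

\end{document}
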